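# Lower Bounds for Superlinear Convergence and Finite Termination of Fixed-Coefficient Iteration Methods for Absolute Value Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BAS method of Li and Wu for the absolute value equation uses fixed matrices and converges linearly, whereas the generalized Newton method changes its matrix and can terminate. We bound what is possible for all fixed-coefficient methods, which add, subtract, branch, and multiply by finitely many numbers stored before the right-hand side is known. For a class of integer matrices of order $n$ that includes $\mathrm{tridiag}(-1,4,-1)$, a method that stores algebraic numbers and does bounded work per step can converge superlinearly for all right-hand sides only if the common denominator of these numbers has $2^{\Omega(n)}$ digits. If $rn^2$ arbitrary real numbers are stored, $1\le r\le n$, then for almost every symmetric matrix near $4I$, exact solution for all right-hand sides requires $2^{\Omega(n/r)}/n^2$ successive multiplications. Both bounds are sharp up to polynomial factors and constants in the exponents. The generalized Newton method solves the hard instances in two steps.

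**Keywords:** Absolute value equation · Splitting iteration · Finite termination · Lower bound

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We study iteration methods for the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

where the absolute value is taken componentwise. The AVE is equivalent to the linear complementarity problem and is NP-hard in general. It has a unique solution $x^*$ for every $b$ when $\|A^{-1}\|<1$, see [2,3]. Here $\|\cdot\|$ is the Euclidean norm.

The available methods include the generalized Newton (GN) method [4], the Picard method [5], the nonlinear HSS (NHSS) method [6], the SOR-like method [7], and the block-diagonal and anti-block-diagonal splitting (BAS) method [1]. The GN method is

$$x^{(k+1)}=(A-D(x^{(k)}))^{-1}b,\qquad D(x)=\mathrm{diag}(\mathrm{sign}(x)). \tag{2}$$

Once an iterate has the signs of $x^*$, the next iterate equals $x^*$. If $A-I$ is a nonsingular M-matrix, the method terminates in $O(n)$ steps [8,9]. Its drawback is that the coefficient matrix varies. Li and Wu [1] point out the advantage of avoiding this and propose the following method.

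**The BAS method.** Given $\alpha\ge0$ and initial vectors $x^{(0)},y^{(0)}$, compute

$$x^{(k+1)}=(\alpha I+A)^{-1}(\alpha x^{(k)}+y^{(k)}+b),\qquad y^{(k+1)}=\frac{|x^{(k)}|+\alpha y^{(k)}}{1+\alpha}. \tag{3}$$

Their analysis gives linear convergence when

$$(1+\alpha)\|(\alpha I+A)^{-1}\|<1. \tag{4}$$

Later work on splitting methods relaxes the convergence conditions and optimizes the linear factor, see for example [10,11]. We ask whether the order of convergence can be improved. Could more blocks, better parameters, or an adaptive choice among several stored matrices give finite termination, or at least superlinear convergence? For a linear system it is enough to store $A^{-1}$.

For the AVE we prove lower bounds in exact arithmetic. They apply to methods that multiply only by stored numbers, with unlimited preprocessing of $A$, and they hold for matrices satisfying (4) for every $\alpha\ge0$. Theorem 1 treats explicit tridiagonal matrices and algebraic stored numbers. Theorems 2 and 3 treat typical symmetric matrices near $4I$ and arbitrary real stored numbers. Theorem 4 gives upper bounds that match the first two theorems.

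The closest lower bounds that we know are of a different kind. Chen and Xia [12] bound the number of sign flips of one particular rule for the AVE. Bounds such as [13] for linear systems count matrix-vector products with an unknown matrix, so they do not allow preprocessing. We know of no earlier lower bound for the question considered here.

Several proof techniques are borrowed. Using expansion to find prime divisors of matrix entries is the idea of the affine sieve [14], which we combine with Turán's second moment argument and Liouville's inequality. The dimension count in Theorem 2 is due to Shoup and Smolensky [15], and the independence argument in Lemma 4 follows Rónyai, Babai and Ganapathy [16]. Siegel's lemma was used for complexity lower bounds by Strassen [17].

Sect. 2 defines the class of methods and proves the bounds. Sect. 3 gives examples, including test matrices from [1]. Sect. 4 concludes.

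## 2 The Fixed-Coefficient Method

We first define a class of methods that contains (3).

**The fixed-coefficient (FC) method:** Choose a finite list $w=(w_1,\dots,w_s)$ of real numbers, which may depend on $A$ in any way but not on $b$. Given $b$, start from the numbers $0,1,b_1,\dots,b_n$ and append new numbers one at a time. Each new number is

$$y+z,\qquad y-z\qquad\text{or}\qquad w_jy,$$

where $y,z$ are earlier numbers, and counts as one *operation*. The operations may be chosen by any rule, with full knowledge of $A$ and $b$. A vector is *computed* when all its entries have appeared.

The initial numbers have *depth* zero. A sum or difference has the larger depth of its operands, and a multiplication increases the depth by one.

Absolute values, maxima, sign tests and products $D(x)y$ are all available. So are products and solves with fixed matrices, because their entries and those of their inverses can be stored. For example, BAS from zero uses $n^2+2$ stored numbers, and each step takes $O(n^2)$ operations and adds two to the depth. The Picard, NHSS and SOR-like methods are also FC methods. So is any block splitting method that switches among finitely many fixed matrices. General products and quotients of two numbers depending on $b$ are excluded, and with them the GN, Krylov and Anderson methods.

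Suppose that $b\in\mathbb Z^n$ and $B=\max(1,\|b\|_\infty)$. By induction, a number of depth $\delta$ obtained within $W$ operations has the form

$$P(w),\qquad P\in\mathbb Z[X_1,\dots,X_s],\quad \deg P\le\delta\le W,\quad \|P\|_1\le 2^WB, \tag{5}$$

where $\|P\|_1$ is the sum of the absolute values of the coefficients.

If all $w_j$ are algebraic, the *denominator* of the list is the least positive integer $Q$ for which all $Qw_j$ are algebraic integers. For a rational list this is the least common denominator. In general, $\log_2Q$ is at most the total bit length of the integer minimal polynomials of the $w_j$.

For $\sigma\in\{\pm1\}^n$ put

$$D_\sigma=\mathrm{diag}(\sigma),\qquad \Delta_\sigma=\det(A-D_\sigma).$$

If (1) is uniquely solvable for every $b$, then $\Delta_\sigma\ne0$. Indeed, for a null vector $v$, all vectors $\sigma+tv$ with $t$ small would solve the same AVE.

We use the following case of the expansion theorem of Bourgain and Varjú. This case goes back to Selberg's spectral gap theorem.

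**Lemma 1.** [18] *Let $U=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $V=U^T$. There is $\kappa\in(0,1]$ such that, for every odd $q>1$ and every real function $\phi$ on $SL_2(\mathbb Z/q\mathbb Z)$ with sum zero,*

$$\max\{\|\pi(U)\phi-\phi\|,\ \|\pi(V)\phi-\phi\|\}\ge\kappa\|\phi\|,$$

*where $(\pi(G)\phi)(x)=\phi(G^{-1}x)$.*

**Lemma 2.** *Let $l,u$ be nonzero integers and $0<\varepsilon<1$. There are $c>0$ and $n_0$, depending only on $lu$ and $\varepsilon$, with the following property. Let $A=\mathrm{tridiag}(l,a,u)$ have order $n\ge n_0$, with $2a\in\mathbb Z$, and let $Q$ be a positive integer with $\log_2Q\le2^{cn}$. Then for at least $(1-\varepsilon)2^n$ sign vectors $\sigma$, there is an odd prime $p\nmid Q$ with $\Delta_\sigma\equiv0\pmod p$.*

*Proof.* Put $g=lu$ and choose $\sigma$ uniformly at random. The leading principal minors $d_j$ of $A-D_\sigma$, with $d_0=1$ and $d_{-1}=0$, satisfy

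$$\binom{d_j}{d_{j-1}}=G_{\sigma_j}\binom{d_{j-1}}{d_{j-2}},\qquad G_{\pm1}=\begin{pmatrix}a\mp1&-g\\1&0\end{pmatrix}.$$

Let $q>1$ be squarefree and coprime to $2g$. Let $\Omega_q$ consist of the vectors in $(\mathbb Z/q\mathbb Z)^2$ that are nonzero modulo every prime factor of $q$. Invertible matrices permute $\Omega_q$, and $SL_2(\mathbb Z/q\mathbb Z)$ acts transitively. Composing a function with $G\mapsto Ge_1$ shows that Lemma 1 also holds for functions on $\Omega_q$.

The distribution of $(d_n,d_{n-1})^T$ modulo $q$ is obtained by applying $R^n$ to the point mass at $e_1$, where $R=\frac12(\pi(G_1)+\pi(G_{-1}))$. Modulo $q$ we have

$$G_{-1}=UG_1=G_1V_0,\qquad V_0=\begin{pmatrix}1&0\\-2/g&1\end{pmatrix},\qquad V=V_0^{-g}.$$

Hence

$$R^2=\pi(G_1)\,\frac{I+\pi(V_0)}2\,\frac{I+\pi(U)}2\,\pi(G_1).$$

Let $\phi$ have sum zero and norm one. Put

$$\psi=\tfrac12(\phi+\pi(U)\phi),\quad \chi=\tfrac12(\psi+\pi(V_0)\psi),\quad \xi=\|\phi-\psi\|,\quad \eta=\|\psi-\chi\|.$$

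The parallelogram law gives $\|\chi\|^2=1-\xi^2-\eta^2$. Moreover,

$$\|\pi(U)\phi-\phi\|=2\xi,\qquad \|\pi(V)\phi-\phi\|\le|g|\,\|\pi(V_0)\phi-\phi\|\le2|g|(\xi+\eta).$$

By Lemma 1, $\xi^2+\eta^2\ge\kappa^2/(8g^2)$. Thus $R^2$ has norm at most $\theta=(1-\kappa^2/(8g^2))^{1/2}<1$ on functions with sum zero.

The operator $R$ has norm at most one and fixes the uniform distribution. The proportion of vectors in $\Omega_q$ with first entry zero is $\prod_{p\mid q}(p+1)^{-1}$. The Cauchy–Schwarz inequality therefore gives

$$\Big|\Pr(\Delta_\sigma\equiv0\bmod q)-\prod_{p\mid q}\frac1{p+1}\Big|\le q\,\theta^{\lfloor n/2\rfloor}. \tag{6}$$

Let $c_0=\frac18\log_2(1/\theta)$ and $0<c<c_0$. Put $X=\theta^{-\lfloor n/2\rfloor/4}$ and $Y=2^{cn}$, and take $n$ so large that $Y>2|g|$. Let $\mathcal P$ be the set of primes in $(Y,X]$ that do not divide $Q$, and put $\mu=\sum_{p\in\mathcal P}1/(p+1)$.

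By Mertens' theorem, the sum of $1/(p+1)$ over all primes in $(Y,X]$ tends to $\ln(c_0/c)$. At most $Y$ primes divide $Q$, and they contribute at most one to that sum. So $\mu\ge\ln(c_0/c)-2$ for large $n$, uniformly in $Q$.

Let $Z$ count the primes $p\in\mathcal P$ with $\Delta_\sigma\equiv0\pmod p$. When $q$ is a prime in $\mathcal P$ or a product of two distinct such primes, the error in (6) is at most $X^{-2}$. Since $\mu\le|\mathcal P|\le X$,

$$\mathbb EZ\ge\mu-X^{-1},\qquad \mathbb EZ^2\le\mu^2+\mu+1,\qquad \mathbb E(Z-\mu)^2\le\mu+3.$$

Hence $\Pr(Z=0)\le(\mu+3)/\mu^2$, which is at most $\varepsilon$ if $c$ is small enough. □

**Lemma 3.** *Let $2A$ be an integer matrix, and let (1) be uniquely solvable for every $b$. Let $w$ be a list of algebraic numbers with denominator $Q$. Suppose that $\Delta_\sigma\equiv0\pmod p$ for an odd prime $p\nmid Q$. Then there is an index $i$ such that, for every sufficiently large even $N$, the integer vector*

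$$b=N(A-D_\sigma)\sigma+e_i$$

*has the following properties. The solution $x^*$ has sign vector $\sigma$. Moreover, there is $C>1$ such that, for all $W\ge1$, every vector $x$ computed from $b$ within $W$ operations satisfies*

$$\|x-x^*\|\ge C^{-W}. \tag{7}$$

*Proof.* Some entry of $(A-D_\sigma)^{-1}$ has a denominator divisible by $p$, since otherwise $A-D_\sigma$ would be invertible modulo $p$. Let this be the entry $(j,i)$. For large $N$, the vector

$$x^*=N\sigma+(A-D_\sigma)^{-1}e_i$$

has sign vector $\sigma$ and therefore solves (1). Write $x_j^*=y/v$ in lowest terms, with $v>0$. Then $p\mid v$.

Write $x_j=P(w)$ as in (5). Then $Q^WP(w)$ is an algebraic integer, whereas $Q^Wy/v$ is not. So

$$\zeta=Q^W(vP(w)-y)$$

is a nonzero algebraic integer in the number field $\mathbb Q(w)$. Let $d$ be the degree of this field. By (5), all conjugates of $\zeta$ have modulus at most $C_1^W$, where $C_1>1$ depends only on $A$, $b$ and $w$. The product of the $d$ conjugates is a nonzero integer. Consequently,

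$$|x_j-x_j^*|=\frac{|\zeta|}{vQ^W}\ge\frac1{v\,(QC_1^{d-1})^W},$$

which gives (7). □

**Theorem 1.** *Let $l,u$ be nonzero integers and $0<\varepsilon<1$, and take $c,n_0$ from Lemma 2. Let $A=\mathrm{tridiag}(l,a,u)$ have order $n\ge n_0$, where $a>|l|+|u|+1$ is an integer. Suppose that an FC method stores algebraic numbers whose denominator satisfies*

$$\log_2Q\le2^{cn}.$$

*Then for at least $(1-\varepsilon)2^n$ sign vectors $\sigma$, there is $b\in\mathbb Z^n$ such that $\mathrm{sign}(x^*)=\sigma$ and (7) holds for some $C$ and all $W\ge1$. On this input the method never reaches $x^*$. If it takes a bounded number of operations per step, then*

$$\liminf_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}>0.$$

*The GN method started at zero reaches $x^*$ in two steps.*

*Proof.* We have $\|A^{-1}\|_\infty\le1/(a-|l|-|u|)\le1/2$, so (1) is uniquely solvable for every $b$. Lemmas 2 and 3 give (7), and with it the assertions about the FC method.

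For the vector $b$ of Lemma 3, the first GN iterate is

$$A^{-1}b=N(\sigma-A^{-1}e)+A^{-1}e_i,\qquad e=(1,\dots,1)^T.$$

Its sign vector is $\sigma$ for large $N$. The second iterate is therefore $x^*$. □

These matrices satisfy (4) for all $\alpha\ge0$, because $\|A-aI\|\le|l|+|u|$.

We now allow arbitrary real stored numbers and count only how many there are. Let $n\ge3$ and $h=\lfloor n/3\rfloor$. Let $\mathcal U$ be the cube of symmetric matrices $A$ for which all entries of $A-4I$ lie in $[-1/n,1/n]$. Their eigenvalues are at least 3, so (4) again holds for all $\alpha\ge0$.

Let $A\in\mathcal U$, and let $D$ be diagonal with entries in $[-1,1]$. The vector $x=(A-D)^{-1}\sigma$ satisfies $\|x\|_\infty\le1/2$ and

$$(4I-D)x=\sigma-(A-4I)x.$$

Hence $\mathrm{sign}(x)=\sigma$. Taking $D=D_\sigma$ shows that the solution for $b=\sigma$ is $x^*=(A-D_\sigma)^{-1}\sigma$. Taking $D=0$ shows that GN reaches it from zero in two steps.

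Define the following rational function of a symmetric matrix:

$$f_\sigma(A)=\sigma^T(A-D_\sigma)^{-1}\sigma=\frac{\Gamma_\sigma(A)}{\Delta_\sigma(A)},\qquad \Gamma_\sigma(A)=\sigma^T\mathrm{adj}(A-D_\sigma)\,\sigma.$$

On $\mathcal U$ it equals $\sigma^Tx^*$.

For $1\le i,k\le h$ and $0\le j<2^h$, write $j=\sum_{t\in T}2^{t-1}$ with $T\subseteq\{1,\dots,h\}$. Let $\sigma(i,k,j)$ equal $1$ on $S=T\cup\{h+i,2h+k\}$ and $-1$ elsewhere. For an $h\times h$ array $J=(j_{ik})$ with entries in $\{0,\dots,2^h-1\}$, put

$$F_J=\prod_{i,k=1}^hf_{\sigma(i,k,j_{ik})}.$$

**Lemma 4.** *The $2^{h^3}$ rational functions $F_J$ are linearly independent over $\mathbb R$.*

*Proof.* Fix $J$. Define a symmetric matrix $M$ that agrees with $I$ except in the entries

$$M_{2h+k,2h+k}=2^h,\qquad M_{t,2h+k}=-2^{(t-1)/2},\qquad M_{h+i,2h+k}=-\sqrt{2^h-j_{ik}}$$

and their transposes, where $1\le t,i,k\le h$. For the set $S$ belonging to $\sigma=\sigma(i,k,j)$,

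$$M_{SS}=\begin{pmatrix}I&-y\\-y^T&2^h\end{pmatrix},\qquad y>0,\qquad y^Ty=j+2^h-j_{ik}.$$

Thus $M_{SS}$ is singular exactly when $j=j_{ik}$. Its kernel is then spanned by the positive vector $(y^T,1)^T$. Extend this vector by zeros to $z\in\mathbb R^n$.

For small $\tau>0$, the matrix $A_J=(I+\tau M)(I-\tau M)^{-1}$ is symmetric, and

$$(A_J-D_\sigma)(I-\tau M)=(I-D_\sigma)+\tau(I+D_\sigma)M.$$

The rows of the right-hand side are those of $2\tau M$ on $S$ and those of $2I$ outside $S$. Therefore $\Delta_\sigma(A_J)=0$ exactly when $j=j_{ik}$.

In that case the kernel of $A_J-D_\sigma$ is spanned by $v=(I-\tau M)z$, so the adjugate is a nonzero multiple of $vv^T$. As $\tau\to0$, we have $\sigma^Tv\to\sigma^Tz>0$. Thus one small $\tau$ makes $\Gamma_\sigma(A_J)\ne0$ for all the vectors $\sigma=\sigma(i,k,j_{ik})$.

Now suppose that $\sum_{J'}c_{J'}F_{J'}=0$. Clearing denominators gives the polynomial identity

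$$\sum_{J'}c_{J'}\prod_{i,k}\Big(\Gamma_{\sigma(i,k,j'_{ik})}\prod_{j\ne j'_{ik}}\Delta_{\sigma(i,k,j)}\Big)=0.$$

At $A_J$, the product is nonzero for $J'=J$ and zero for every other $J'$. Hence $c_J=0$. □

**Theorem 2.** *Let the entries of $A\in\mathcal U$ on and above the diagonal be algebraically independent over $\mathbb Q$, as they are for almost every $A\in\mathcal U$. Suppose that an FC method with $s$ real stored numbers computes $x^*$ at depth at most $\delta$ for every $b\in\{\pm1\}^n$. Then*

$$\binom{s+h^2\delta}{s}\ge2^{h^3}. \tag{8}$$

*In particular, $h^2\delta+1\ge2^{h^3/s}$ and $s+1\ge2^{h/\delta}$.*

*Proof.* By (5), each $f_\sigma(A)$ is the value at $w$ of an integer polynomial of degree at most $\delta$. So all the numbers $F_J(A)$ lie in the $\mathbb Q$-span of the monomials in $w$ of degree at most $h^2\delta$. The left-hand side of (8) counts these monomials.

By Lemma 4 and algebraic independence, the $2^{h^3}$ numbers $F_J(A)$ are linearly independent over $\mathbb Q$. This proves (8). The last two inequalities follow from $\binom{s+d}s\le\min\{(d+1)^s,(s+1)^d\}$. □

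On these matrices, a method that stores a bounded number of $n\times n$ matrices thus needs exponentially many successive multiplications to terminate. The next theorem covers approximate solutions. Until the work is exponential, the number of guaranteed digits is at most polynomial in the work.

**Theorem 3.** *There is a subset of $\mathcal U$ of relative measure at least $1-2^{-n}$ on which the following holds. Let $r\ge1$ and $W$ be integers with*

$$n\le W\le2^{h/(75r)}.$$

*For every list of at most $rn^2$ real numbers, there is $b\in\{\pm1\}^n$ such that every vector $x$ computed from $b$ within $W$ operations satisfies*

$$\|x-x^*\|>2^{-W^{310r}}.$$

*Proof.* We first record an elementary estimate. If $G$ is a nonzero integer polynomial of degree at most $d$ in the coordinates of $\mathcal U$, and $0<\eta\le1$, then

$$|G|\ge\eta^d\quad\text{outside a set of relative measure at most } nd\eta. \tag{9}$$

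To see this, let $G$ have degree $d_1$ in its first variable, with leading coefficient $G_1$ of degree at most $d-d_1$. Wherever $G_1\ne0$, factor $G$ in that variable. Each of the $d_1$ monic linear factors has modulus at least $\eta$ outside an interval of length $2\eta$, and the cube has side $2/n$. Induction on the number of variables, applied to $G_1$, proves (9).

Fix $r$ and $W$, and put

$$s=rn^2,\qquad m=W^{75r}\le2^h,\qquad K=m^{h^2},\qquad \Lambda=nmW.$$

Shorter lists are padded with zeros. Since $n/5\le h\le W/3$,

$$K\ge W^{3s}\ge2(h^2W+1)^s. \tag{10}$$

Also $2^s\le K\le2^{h^3}$, so $s\le W^3$. We use only the $h^2m$ sign vectors $\sigma(i,k,j)$ with $j<m$, and the $K$ arrays $J$ with entries less than $m$.

A computation with $W$ operations contains at most $3W$ numbers. Each operation can be specified in at most $18W^2+3sW\le W^6$ ways, and the output in at most $(3W)^n\le W^{2W}$ ways. So there are at most $W^{8W}$ instruction sequences, after padding shorter ones.

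On input $\sigma$, an instruction sequence determines an integer polynomial $P_\sigma$ with

$$\sigma^Tx=P_\sigma(w),\qquad \deg P_\sigma\le W,\qquad \|P_\sigma\|_1\le n2^W\le2^{2W}.$$

There are at most $W^{8Wh^2m}\le2^{\Lambda^2}$ families $(P_\sigma)$, and the set of these families does not depend on $A$ or $w$.

For each family put $P_J=\prod_{i,k}P_{\sigma(i,k,j_{ik})}$. These $K$ polynomials have coefficients bounded by $H=2^{2h^2W}$. By (10), they involve at most $K/2$ monomials.

Siegel's lemma [19, Lemma 2.9.1] implies that at most $K/2$ homogeneous linear equations in $K$ unknowns, with integer coefficients bounded by $H$, have a nonzero integer solution bounded by $KH$. So for each family we can fix integers $c_J$, not all zero, with

$$\sum_Jc_JP_J=0,\qquad |c_J|\le KH. \tag{11}$$

Define

$$G=\Big(\prod_{i,k}\prod_{j<m}\Delta_{\sigma(i,k,j)}\Big)\sum_Jc_JF_J.$$

This is an integer polynomial of degree at most $nh^2m\le\Lambda^2$, and it is nonzero by Lemma 4. Apply (9) with $\eta=2^{-3\Lambda^2}$. For all families simultaneously,

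$$|G(A)|\ge2^{-3\Lambda^4} \tag{12}$$

outside a set of relative measure at most $n\Lambda^22^{-2\Lambda^2}\le2^{-\Lambda^2}$. At most $\Lambda$ pairs $(r,W)$ give the same $\Lambda$. The union of all exceptional sets thus has relative measure at most $\sum_{\Lambda\ge n^2}\Lambda2^{-\Lambda^2}\le2^{-n}$.

Let $A$ lie outside this union. Suppose that some list $w$ allows error at most $\epsilon=2^{-4\Lambda^4}$ within $W$ operations for every $b\in\{\pm1\}^n$. For the resulting family, $P_\sigma(w)$ and $f_\sigma(A)$ have modulus at most $n$ and differ by at most $n\epsilon$. Hence

$$|P_J(w)-F_J(A)|\le h^2n^{h^2}\epsilon.$$

Using (11) and $|\Delta_\sigma(A)|\le6^n$, we obtain

$$|G(A)|\le6^{nh^2m}K^2H\,h^2n^{h^2}\epsilon\le2^{h^2(3nm+2m+2W+1+n)}\epsilon\le2^{\Lambda^2}\epsilon.$$

This contradicts (12). Finally, $4\Lambda^4\le4W^{300r+8}\le W^{310r}$, which proves the theorem. □

Cramer's rule gives corresponding upper bounds.

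**Theorem 4.** *Let (1) be uniquely solvable for every $b$, and let $1\le r\le n$ be an integer. There is an FC method with $rn^2+1$ stored numbers that computes $x^*$ for every real $b$ at depth at most*

$$rn^2\,2^{\lceil(n+1)/r\rceil},$$

*and that branches only on sign tests. For $r=1$, the same list also allows $x^*$ to be computed with $2^{O(n)}$ operations.*

*Proof.* Put $\Delta=\prod_\sigma\Delta_\sigma$ and $\beta=2^{\lceil(n+1)/r\rceil}$. Store $1/\Delta$ and the powers $a_{ij}^{\beta^t}$ for $0\le t<r$. For each $\sigma$ compute

$$x_\sigma=(A-D_\sigma)^{-1}b=\frac1\Delta\Big(\prod_{\sigma'\ne\sigma}\Delta_{\sigma'}\Big)\mathrm{adj}(A-D_\sigma)\,b.$$

Return a vector $x_\sigma$ with $D_\sigma x_\sigma\ge0$. Such a vector exists and equals $x^*$.

Apart from the factor $1/\Delta$, the coefficient of each $b_j$ is an integer polynomial in the entries of $A$, of degree at most $2^n<\beta^r$ in each entry. Writing the exponents in base $\beta$ expresses each monomial as a product of at most $rn^2(\beta-1)$ stored numbers. Integer coefficients are produced by additions and subtractions. This proves the depth bound.

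For $r=1$, a number can be multiplied by any minor of $A-D_\sigma$ with $O(n2^n)$ operations. To do so, use Laplace expansion row by row and keep one value for each subset of columns. All the vectors $x_\sigma$ can therefore be formed with $2^{O(n)}$ operations. □

For symmetric $A$ of order $n\ge3$, this list has at most $rn^2$ distinct members. So in the setting of Theorem 2, the least depth attainable with $rn^2$ stored numbers is $2^{\Theta(n/r)}$ up to polynomial factors, for $1\le r\le n$. For the matrices of Theorem 1 with $l,a,u$ fixed, the list with $r=1$ is rational and has $\log_2Q=O(n2^n)$. The exponential threshold in that theorem is therefore also of the right order.

The bounds apply as well to ReLU networks, which Hertrich and Sering [20] study as a model of exact computation.

**Corollary 1.** *Suppose that a feedforward ReLU network, of any depth, computes the map $b\mapsto x^*$ exactly.*

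*(a) If $A=\mathrm{tridiag}(-1,4,-1)$ and the weights and biases are rational, their total bit length is $2^{\Omega(n)}$.*

*(b) If $A$ is as in Theorem 2 and the weights and biases are real, $\Omega(n^3/\log n)$ of them are nonzero.*

*Proof.* A network with $s$ nonzero parameters is an FC method that stores these parameters and has depth at most $s$. Part (a) follows from Theorem 1. In case (b), Theorem 2 gives $(h^2s+1)^s\ge2^{h^3}$. □

In case (a), $A-I$ is a nonsingular M-matrix, so the GN method evaluates the same map with $O(n)$ tridiagonal solves [8,9].

## 3 Examples

The results concern exact arithmetic, so we illustrate them with exact calculations.

First let $A=\mathrm{tridiag}(-1,4,-1)$ and $n=3$. Table 1 lists the determinants, up to reversal of $\sigma$.

**Table 1.** Determinants for $n=3$

| $\sigma$ | $+++$ | $++-$ | $+-+$ | $+--$ | $-+-$ | $---$ |
|---|---|---|---|---|---|---|
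| $\Delta_\sigma$ | $3\cdot7$ | $37$ | $3\cdot13$ | $67$ | $5\cdot13$ | $5\cdot23$ |

The linear system $Ax=b$ is solved exactly by a list with denominator $\det A=56$. For the AVE, consider an FC method with an algebraic list and bounded work per step. By Lemma 3, it can converge superlinearly for all integer $b$ only if its denominator is divisible by $3\cdot5\cdot7\cdot13\cdot23\cdot37\cdot67$.

Next consider the two families of convection-diffusion matrices used for Tables 1 and 2 of [1]. They have order $n=m^2$ and can be written as

$$A=T_a\otimes I_m+I_m\otimes T_0,\qquad T_a=\mathrm{tridiag}(-3,a,1),\qquad a\in\{3,\tfrac72\}. \tag{13}$$

Let $E_1=\mathrm{diag}(3^{-i/2})_{i=1}^m$ and $E=E_1\otimes E_1$. Then $EAE^{-1}-aI$ is skew-symmetric, so $EAE^{-1}$ satisfies (4) for all $\alpha\ge0$. Since $E|x|=|Ex|$, the AVE with matrix (13) is uniquely solvable for every $b$, and BAS converges linearly for every $\alpha\ge0$.

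**Corollary 2.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $A$ be given by (13) with odd $m\ge m_0$. For every list of algebraic numbers with $\log_2Q\le2^{c\sqrt n}$, there is $b\in\mathbb Z^n$ for which (7) holds for some $C$ and all $W\ge1$.*

*Proof.* Lemma 2, with $\varepsilon=1/2$, gives $\tau\in\{\pm1\}^m$ and an odd prime $p\nmid Q$ such that $T_a-D_\tau$ is singular modulo $p$. The integer matrix $T_0$ is similar to a skew-symmetric matrix of odd order, so its determinant is zero. Take nonzero null vectors of these two matrices modulo $p$. Their Kronecker product is a null vector of $A-D_\tau\otimes I_m$ modulo $p$. Now apply Lemma 3. □

## 4 Conclusions

We have bounded how far the BAS method can be improved while its coefficients stay fixed. On the tridiagonal matrices of Theorem 1, superlinear convergence for all right-hand sides, with bounded work per step and finitely many algebraic coefficients, requires exponentially many digits. On almost every matrix in $\mathcal U$, exact solution with $rn^2$ real coefficients requires depth $2^{\Theta(n/r)}$ up to polynomial factors, for $1\le r\le n$. The GN method needs two steps on the right-hand sides used in both proofs.

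The results give no uniform lower bound on the linear convergence factor. We also leave open whether exact solution needs a superpolynomial number of operations when an arbitrary polynomial number of real coefficients is stored.
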